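# SHIFT REGISTERS WITH ASYMPTOTICALLY SIMPLEST FEEDBACK AND THEIR USE AS COUNTERS OF GIVEN CAPACITY

Claude

*Autonomous unpublished manuscript*

The least number of two-input gates needed in the feedback of a binary shift register that counts to a given number is determined asymptotically, both in the worst case and for almost all numbers. For $n$ cells and numbers below $2^n$ it is $(1+o(1))\,n/\log_2 n$. If $\lambda\ell$ cells are allowed for $\ell$-digit numbers, it is $(2-\lambda+o(1))\,\ell/\log_2\ell$ for fixed $1\le\lambda<2$, and it is bounded for fixed $\lambda>2$. It is also shown that, for each $\varepsilon>0$, a bounded number of gates gives a cycle of length at least $2^n/n^{1+\varepsilon}$ for every $n$.

A shift register is attractive as a counter because all its cells switch together and all its logic is gathered in one circuit, the feedback. A binary register of $n$ cells produces a sequence by the rule

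$$z_{t+n}=f(z_t,\dots,z_{t+n-1}).$$

Its state is the word $(z_t,\dots,z_{t+n-1})$. A cycle of $m$ states is a *code ring*, and $m$ is its *counting coefficient*. Radchenko and Filippov [1] point out that every coefficient $m\le 2^n$ can be obtained, and that rings of the same length lead to circuits of very different complexity. They leave open how the simplest circuit is to be found.

Let $L(n,m)$ be the least number of gates in a circuit for $f$ such that the register has a cycle of length $m$. A gate computes any Boolean function of two inputs. A cell may be left unread, so $L(n+1,m)\le L(n,m)$. Logarithms are to base 2.

The classical jump method [2, 3] gives $L(n,m)=O(n)$, and we know of no smaller published bound valid for all $m<2^n$. The following theorem gives the true size, and the rate at which extra cells can replace gates.

**Theorem 1.** *Fix $\lambda\ge1$, put $n=\lceil\lambda\ell\rceil$, and let $\ell\to\infty$.*

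*a) If $\lambda<2$, then*

$$\max_{m<2^\ell}L(n,m)=(2-\lambda+o(1))\frac{\ell}{\log\ell},$$

*and the same formula holds for $L(n,m)$ for all but $o(2^\ell)$ of these $m$.*

*b) If $\lambda=2$, the maximum is at most $(\log\ell)^{O(1)}$.*

*c) If $\lambda>2$, the maximum is bounded by a constant depending only on $\lambda$. For large $\ell$, a single circuit of bounded size serves all $m$ with $n^2\le m<2^\ell$, and only the initial state varies.*

For $\lambda=1$ the coefficient $2^n$ must be excluded. When $n\ge3$, the feedback of a complete ring depends on all the cells [2, Ch. VI], and so needs at least $n-1$ gates.

The upper bounds in a) and b) come from a statement about each individual coefficient. Write $m$ with $\ell$ binary digits, and call its leading $\max(2\ell-n,0)$ digits the *table*. Let $C$ be the least size of a circuit which computes a digit of the table from its address.

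**Theorem 2.** *If $1\le m<2^\ell$ and $\ell\le n$, then*

$$L(n,m)\le C+(\log n)^{O(1)}.$$

*The circuit reads $O(\log^2 n)$ cells. It reads $O(\log n)$ cells if $m\le2^n-n^{c_0}$. The constant $c_0$ and the implied constants are absolute.*

If the exact coefficient is not prescribed, bounded feedback wastes very few cells.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $n$, some register of $n$ cells with at most $C_\varepsilon$ gates has a cycle of length at least $2^n/n^{1+\varepsilon}$.*

We begin with Theorem 2. Nearly all states may have to lie on the ring, so no cell can be reserved as a marker or as working space. Moreover, the length must come out exactly. We shall make the register execute an almost arbitrary reversible program in a number of steps which does not depend on the program.

We assume that $n$ is large, and call a circuit *small* if it has $(\log n)^{O(1)}$ gates. The method has six steps.

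**1. Division of the register into three parts.** Choose $\theta\in\{0,1\}$ and integers $r,s,d$. Put $N=n-r-s$, and suppose that

$$2^r>n^9,\qquad 30r\le s=O(\log^2n),\qquad 1\le d<2^r-1,\qquad \gcd\bigl(N,\,2d(2^r-1)\bigr)=1. \tag{1}$$

If $\theta=1$, we require $d$ to be odd. Put

$$T=2^s-1,\qquad M=2N(2^r-1),\qquad Q=2^{r+s}.$$

Let $\beta$ be a primitive element of $GF(2^r)$. Let $\alpha$ be a primitive element of $GF(2^s)$ which is not a root of $X^d+X^i+1$ for any $0\le i\le d$. Such an element exists, since at least $\sqrt T$ elements are primitive and fewer than $2^{2r}$ are excluded. Let $p,p'$ be the minimal polynomials of $\alpha,\beta$, and set

$$P=p\,p'\,(X^N+1)=\sum P_kX^k .$$

This polynomial has degree $n$, and its three factors are pairwise coprime.

Identify a state with the polynomial $v$ of degree less than $n$ for which

$$v/P=z_tX^{-1}+\dots+z_{t+n-1}X^{-n}+\cdots. \tag{2}$$

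Every map $v\mapsto Xv+u(v)\bmod P$ with $u(v)\in\{0,1\}$ is then a shift register, with feedback $\sum_{k<n}P_kz_{t+k}+u(v)$. The linear part has $O(s)$ terms.

By the Chinese remainder theorem we may use the coordinates

$$c=v(\alpha)+\frac{\theta}{\alpha+1},\qquad \gamma=v(\beta)+\frac{\theta}{\beta+1},\qquad x=\sum x_iX^i=v\bmod(X^N+1).$$

We call them the *clock*, the *pointer* and the *track*. Track positions are taken modulo $N$, and $e_i$ denotes a unit vector. The map $\Lambda v=Xv+\theta$ becomes

$$\Lambda(c,\gamma,x)=(\alpha c,\ \beta\gamma,\ \rho x),\qquad \rho x=Xx+\theta.$$

For $0\le i<N$ we have

$$(\rho^kx)_i=x_{i-k}+\theta\lceil(k-i)/N\rceil. \tag{3}$$

Write $w=(\gamma,x)$. Then $\Lambda^M$ acts trivially on $w$. Adding 1 to $v$ adds 1 to $c$ and adds $e=(1,e_0)$ to $w$.

These coordinates are cheap to read. Multiplying (2) by $pp'$ shows that each $x_i$ is a sum of at most $r+s+1$ cells. Multiplying it by $X^N+1$ shows that $c$ and $\gamma$ are affine functions of the sums $z_{t+j}+z_{t+j+N}$, $0\le j<r+s$.

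**2. Introduction of switches.** Our register is $\sigma\Lambda$, where $\sigma$ exchanges certain pairs $v,v+1$. A trajectory *arrives* at a state after $\Lambda$ and *leaves* a state after $\sigma$.

For each $1\le D<T$ there is exactly one $a\ne0$ with $\alpha^Da=a+1$. The clock values $a,\alpha a,\dots,\alpha^Da$ form the *arc* of length $D$. A *switch* on this arc, with set $Z$, exchanges $(a,w)$ and $(a+1,w+e)$ for every $w\in Z$. All arcs that we use will be disjoint.

Put $\Gamma w=\Lambda^Dw+e$. Let $h(w)=0$ for $w\in Z$. For $w\notin Z$, let $h(w)$ be the least $k\ge1$ with $\Gamma^kw\notin Z$. Then $\Gamma_*w=\Gamma^{h(w)}w$ defines a permutation.

**Lemma 1.** *A trajectory arriving at $(a,w)$ leaves $(a+1,\Gamma_*w+e)$ after $Dh(w)$ steps. The cycles confined to the arc correspond to the $\Gamma$-orbits contained in $Z$. An orbit of $k$ points gives a cycle of length $kD$.*

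*Proof.* If $w\in Z$, the trajectory is sent at once to the end of the arc. Otherwise it leaves $(a,w)$. Any trajectory leaving $(a,w')$ arrives $D$ steps later at $(a+1,\Gamma w'+e)$. From there it is sent back to $(a,\Gamma w')$ exactly when $\Gamma w'\in Z$. Both assertions follow. ∎

**3. Combination of switches into operations which take no time.** Let $\varphi$ be a Boolean function with $\varphi(w+e)=\varphi(w)$. On an arc whose length $D$ is divisible by $M$, take

$$Z=\{w:\varphi(w)=1,\ x_0=0\}.$$

Here $\Gamma w=w+e$, so no cycle is confined to the arc. By Lemma 1, if $\varphi(w)=0$, then $w$ passes unchanged in $D$ steps. If $\varphi(w)=1$, then $w$ becomes $w+e$. This takes $0$ steps when $x_0=0$ and $2D$ steps when $x_0=1$.

We remove this dependence of the time on the data by using three arcs. Put $H=\lceil T^{0.9}\rceil$. By (1), $MHr^2=o(T)$.

**Lemma 2.** *For every integer $t$ there are integers*

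$$t\le t_1<t_1'<t_2<t_2'<t_3<t_3'<t+7MH,$$

*all congruent to $t$ modulo $M$, such that $\alpha^{t_j}+\alpha^{t_j'}=1$ for each $j$, and the lengths $D_j=t_j'-t_j$ satisfy $D_2=D_1+D_3$.*

The proof is in the Appendix. Put the switch just described, with the same $\varphi$, on all three arcs, and call the result a *triple*.

If $\varphi(w)=1$, then $e$ is added three times, and $x_0$ alternates. The time spent on the arcs is therefore $2D_2$ or $2D_1+2D_3$. Both are equal to $D_1+D_2+D_3$. Thus a triple performs the operation $w\mapsto w+\varphi(w)e$ without gaining or losing any time. Its six endpoints need only one evaluation of $\varphi$.

Call $w\mapsto w+\varphi(w)u$, where $\varphi(w+u)=\varphi(w)$, a *move along $u$*. Referred to a moment $t$ steps earlier, a triple is an arbitrary move along $(\beta^{-t},e_{-t})$. Since $N$ and $2^r-1$ are coprime, every direction $(\eta,e_i)$ with $\eta\neq0$ is obtained in this way.

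Moves along distinct directions $u_1,u_2$ also give moves along $u_1+u_2$. Choose a linear form $\psi$, in at most two binary coordinates, with $\psi(u_1)=0$ and $\psi(u_2)=1$. Then conjugate a move along $u_2$ by the move $w\mapsto w+\psi(w)u_1$. Now, for $\eta'\ne0,\eta$,

$$(\eta,0)=(\eta',e_0)+(\eta+\eta',e_0),\qquad (0,e_i)=(\eta,e_i)+(\eta,0).$$

Consequently, *a bounded number of triples adds to any one binary coordinate of $w$ any function of the other coordinates.* That function occurs in only one of the triples.

**4. Setting up the laps and rounds.** We install switches of three kinds.

*The zero switch* exchanges $(0,w)$ and $(1,w+e)$ for all $w$. A trajectory arriving at $c=1$ now spends one extra step at $c=0$, and $e$ is added twice. The clock therefore runs through all its values in a *lap* of $2^s$ steps.

*The delay switch* is placed on the arc of length $d$. By the choice of $\alpha$, this arc does not contain 1. Put

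$$\gamma^*=\frac1{\beta^d+1},\qquad Ax=\rho^dx+e_0,\qquad \xi_k(x)=(A^kx)_0 .$$

Then $\Gamma(\gamma^*,x)=(\gamma^*,Ax)$. Since $\xi_k=x_{-kd}+\text{const}$, the functions $\xi_0,\dots,\xi_{N-1}$ are the track digits, reordered and in part complemented. In $N$ applications of $A$, every digit returns to its place and is complemented $\theta d+1$ times. We define a set $Z$ of track words as follows.

- If $\theta=1$, then $\xi_{k+N}=\xi_k$. Take $Z=\{\xi_0=0\}$. The only $A$-orbit in $Z$ is the single word with all $\xi_k=0$.
- If $\theta=0$, then $\xi_{k+N}=\xi_k+1$. Take $Z=\{\xi_0\ne\xi_1\}$. Since $N$ is odd, there are two words for which the $\xi_k$ alternate. They form the only $A$-orbit in $Z$.

The set of the delay switch is $\{\gamma^*\}\times Z$. By Lemma 1, exactly one cycle is confined to its arc, and that cycle has length $(2-\theta)d$. The switch has no effect on trajectories arriving with $\gamma\ne\gamma^*$, and it never affects the outgoing pointer. From now on, $h$ and $A_*$ refer to $A$ and this set $Z$.

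*The triples* are placed one after another in a stretch of $\lfloor T/3\rfloor$ consecutive clock values which avoids 1 and the delay arc. We count laps from the beginning of this stretch. Each triple, in any prescribed residue class modulo $M$, occupies at most $8MH$ values. Hence there is room for $O(r^2)$ of them, and their moves may be referred to the start of the lap.

With the zero switch alone, a lap acts on $\gamma$ by an invertible affine map. It acts on the track by $x\mapsto\rho^{2^s}(x+b)$, where $b$ has at most two ones. We use the triples to do three things, in this order:

(i) add to $x_0$ a function of $\gamma,x_{-1},x_1$;

(ii) add $b$ to $x$;

(iii) increase $\gamma$, read as an $r$-digit integer, by one modulo $2^r$, and then apply the inverse of the affine map just mentioned.

These are $O(r^2)$ operations on single coordinates. The pointer now increases by one in each lap. In exactly one lap out of $2^r$ it equals $\gamma^*$ on arrival at the delay arc. The $2^r$ laps ending with that lap form a *round*. The number $j$ of a lap in its round is $\gamma$ minus a constant. In the last lap we omit (i).

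Write the track at the start of lap $j$ as $\rho^{j2^s}\tilde x$. By (3), we can choose (i) so that this lap performs on $\tilde x$ any *elementary operation*

$$\tilde x_i\mapsto\tilde x_i+\varphi(\tilde x_{i-1},\tilde x_{i+1})$$

at the position $i\equiv-j2^s \pmod N$. As $N$ is odd, every position occurs once in $N$ consecutive laps. A round can therefore execute any list of at most $(2^r-1)/N$ elementary operations, one in each group of $N$ laps. Let $\Pi$ be the product of the list.

Let $y$ be the track on arrival at the delay arc in the last lap of a round. By Lemma 1, its value in the next round is

$$\Psi y=R_1\Pi R_2A_*y, \tag{4}$$

and the time between the two arrivals is

$$Q+d\,(h(y)-1). \tag{5}$$

Each $R_i$ is a power of $\rho$ followed by complementation of a bounded number of digits. Neither $R_i$ depends on $\Pi$.

**5. Setting up the program.** A list of operations is *explicit* if a small circuit computes its $j$th entry from $j$. An entry may be void. It may also carry an address, and is then executed only if the table has a one at that address.

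Explicit lists remain explicit under reversal and under concatenation of boundedly many of them. The same holds if every entry is replaced by a list computed from it by a small circuit, provided these lists are padded to a common length. All lengths below are polynomial in $n$, so arithmetic on indices needs only small circuits.

A *flip* complements one track digit, provided certain other digits have prescribed values. In an explicit list, the circuit receives a position and says what the flip requires there. A flip with $N-1$ conditions is *full*, and is a transposition. Every other flip is an even permutation, and its description is to name one position that it ignores. An explicit list of flips is *admissible* if it contains only a bounded number of full flips, none of which carries an address.

**Lemma 3.** *An even permutation given by an admissible list of $F$ flips has an explicit list of $O(FN^5)$ elementary operations.*

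**Lemma 4.** *The permutations $R_1,R_2$ are even, and $A_*$ is odd. Each has an admissible list of $O(N^2)$ flips.*

Both proofs are in the Appendix.

**6. Verification of the cycles and of the number of gates.** The outcome of the method is as follows.

**Lemma 5.** *Let the parameters be as in step 1. Let $\Psi$ be an odd permutation of the track words, given by an admissible list of $O(N)$ flips. Then there is a register of $n$ cells whose feedback has at most $C+(\log n)^{O(1)}$ gates and reads $O(s)$ cells, with exactly the following cycles: one of length $(2-\theta)d$, and, for each cycle $S$ of $\Psi$, one of length*

$$\sum_{y\in S}\bigl(Q+d\,(h(y)-1)\bigr). \tag{6}$$

*Proof.* Put $\Pi=R_1^{-1}\Psi A_*^{-1}R_2^{-1}$. By Lemmas 3 and 4, it is even and has an explicit list of $O(N^7)$ elementary operations. This list fits in a round because $2^r>n^9$.

Every cycle which is not confined to an arc runs through complete rounds. Hence (4) and (5) give the stated cycles.

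The function in (i) is computed by a small circuit together with one copy of the table circuit. All other conditions, and the tests for the $O(r^2)$ endpoints of arcs, are small.

Referred to the start of the lap, the triples involve only the track positions $0,\pm1$ and those of $b$. Their offsets $t$ therefore take boundedly many values modulo $N$. The delay switch reads at most two track digits. Altogether we read $c$, $\gamma$ and boundedly many $x_i$, which by step 1 means $O(s)$ cells. ∎

We apply the method to two examples, which between them cover all but the smallest coefficients.

First fix the parameters. Let $r$ be the least prime with $2^r>n^9$. For $30r\le s<32r$, the number $N$ takes $r$ odd values. The number $2^r-1$ has fewer than $r$ prime divisors. Each of them exceeds $2r$, and so divides at most one of these values. We may therefore choose $s$ so that (1) holds with $d=1$. Then $Q=n^{O(1)}$.

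**Example 1. A counter with $8Q^2\le m\le2^n-8Q^2$.** Take $\theta=d=1$, and put

$$k=\min(N,\ \ell-r-s+1),\qquad K=\lfloor m/Q\rfloor .$$

We have

$$8Q\le K\le2^k-8Q. \tag{7}$$

For $k=N$ this is the hypothesis on $m$. For $k<N$ the upper bound follows from $8Q\le K<2^{k-1}$.

Read $\xi_0,\dots,\xi_{k-1}$ as an integer $y$, lowest digit first. The remaining $N-k\ge n-\ell-1$ track digits will be left unchanged by $\Psi$. In them we store as many of the low digits of $K$ as they can hold. Since $K$ consists of the leading $\ell-r-s$ digits of $m$, its other digits all lie in the table. We consider only words with these stored digits.

1. We construct the cycle $0\to1\to\dots\to K-1\to0$. Let $\Psi_0$ add one to $y$ modulo $2^k$ and then exchange $0$ and $K$. The addition takes $k$ flips, of which at most one is full.

   For the exchange, choose a digit $K_i=1$. Add $K_j\xi_i$ to $\xi_j$ for every $j\ne i$, $j<k$. Next complement $\xi_i$ if the other digits of $y$ vanish. Then repeat the additions. Each addition is a flip which takes $K_j$ from the track or from the table.

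2. We calculate the corresponding length. For even $y$ we have $h(y)=0$. We have $h(y)=j$ if $y\equiv1+2^j\pmod{2^{j+1}}$ with $1\le j<k$. Finally, $h(1)\le N$.

   The number of $y<K$ in the $j$th class differs from $K/2^{j+1}$ by at most one, and $\sum_{j<k}j/2^{j+1}=1-(k+1)/2^k$. Hence

   $$\Bigl|\sum_{y<K}(h(y)-1)\Bigr|\le N^2<Q.$$

   So the length (6) equals $m-\delta$, where $|\delta|<2Q$.

3. We correct the length. Let $J$ exchange $y$ with its complement $2^k-1-y$ for the following $|\delta|$ values: $y=4i$ if $\delta\ge0$, or $y=4i+3$ if $\delta<0$, where $0\le i<|\delta|$. By (7), these values lie on the cycle and their complements do not.

   Complementation exchanges the residues 0 and 3 modulo 4, on which $h$ equals 0 and 1 respectively. Therefore $J\Psi_0J$ has a cycle for which (6) is exactly $m$.

   To express $J$ by flips, conjugate it by the addition of $\xi_0$ to all other digits of $y$. It then complements only $\xi_0$, on a disjoint union of subcubes, one for each nonzero binary digit of $|\delta|$. At most one of the resulting flips is full.

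4. We correct the parity. If $J\Psi_0J$ is even, compose it with the transposition of the two words with $y=2^k-2$ and $y=2^k-3$. These words lie off our cycle. Their transposition is a full flip conjugated by the addition of $\xi_0$ to $\xi_1$.

Lemma 5 now gives the required register, which reads $O(\log n)$ cells.

**Example 2. A counter with $m=2^n-\mu$, where $1\le\mu<8Q^2$.** If $\mu$ is odd, take $\theta=1$ and $d=\mu$. If $\mu$ is even, take $\theta=0$ and $d=\mu/2$.

We choose $r$ and $s$ afresh. Let $r$ be the least prime for which $2^r$ exceeds the above number $8Q^2$, so that still $r=O(\log n)$. By Iwaniec's theorem [13], for every $q\ge2$, any interval of length a suitable absolute constant times $\log^2q$ contains an integer coprime to $q$. Taking $q=2d(2^r-1)$, we satisfy (1) with $s=30r+O(r^2)$.

Let $\Psi$ add one to the whole track modulo $2^N$. This is a single cycle of even length, and hence an odd permutation. By Lemma 5 the register has exactly two cycles. One has length $\mu$, so the other has length $m$. The table is not used.

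There remain the coefficients $m<8Q^2$, for which the jump method suffices. Take a linear register with a primitive polynomial of degree $\lceil\log m\rceil+2$, and exchange the endpoints of its arc of length $m$. This cuts out a cycle of length $m$ with $O(\log n)$ cells and gates. Theorem 2 is proved.

**The number of possible circuits.** We now prove Theorem 1a) and b). By Lupanov's theorem [14], every Boolean function of $j$ variables has a circuit with at most $(1+o(1))2^j/j$ gates. Cut a table of $k$ digits into pieces of length $2^j$, where $k/(2\log k)<2^j\le k/\log k$, and select the piece by the high digits of the address. This gives $C\le(1+o(1))k/\log k$. Theorem 2 then yields both upper bounds.

The lower bound is a count in the manner of Shannon. Traverse a circuit of $g$ gates from its output. This describes it by $g$ gate symbols and $g+1$ references to cells or to gates already met. Hence at most $(64(n+g))^{g+1}$ functions have circuits with at most $g$ gates.

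Each register has at most $\ell2^{n-\ell}$ cycles of length at least $2^\ell/\ell$. The number of $m<2^\ell$ with $L(n,m)\le g$ is therefore at most

$$2^\ell/\ell+\ell\,2^{n-\ell}\bigl(64(n+g)\bigr)^{g+1}.$$

For fixed $0<\varepsilon<2-\lambda$ and $g=\lfloor(2-\lambda-\varepsilon)\ell/\log\ell\rfloor$, the second term is $2^{(1-\varepsilon+o(1))\ell}$. This proves a).

Similarly, at most $n^k2^{2^k}$ functions read at most $k$ cells. Thus almost every $m<2^n$ requires that more than $\log n-1$ cells be read, and the order $\log n$ in Theorem 2 cannot be lowered.

**Feedback of bounded size.** We turn to Theorem 1c) and Theorem 3. Both use a counter whose contents are written out in the sequence itself.

Fix an integer $q$. A *record* consists of $B$ letters and holds four numbers, $u,U<2^{qB}$ and $u',U'<2^B$, lowest digits first. Each letter holds $q$ binary digits of each of $u,U$ and one digit of each of $u',U'$. The next record is

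$$(u-1,\ U,\ \max(u'-1,0),\ U')\quad\text{if }u>0,\qquad (U,U,U',U')\quad\text{if }u=0 .$$

Start from $(U,U,U',U')$ with $U'\le U$. The records then have period $U+1$, and $u'>0$ in exactly $U'$ records of a period.

Each letter also carries seven flags:

- whether it is the last letter of its record;
- the two borrows of the subtractions;
- whether the digits of $u$, and those of $u'$, all vanish up to this letter;
- whether $u$, and $u'$, vanished in the previous record.

Every letter is now a fixed function of the preceding letter and of the letter $B$ places back.

Put $b=\lceil\sqrt q\rceil$. Encode a letter as a *block*, consisting of the heading $1^{b+1}0$ and then the bits of the letter in groups of at most $b$, with a zero after each group. The block length is $W=2q+O(\sqrt q)$. After a record we may insert one further bit, the *spacer*. We do so either after every record or after those with $u'>0$. Whatever the values of the spacers, the string $1^{b+1}0$ occurs only as a heading.

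The last $3W$ bits therefore show the current position in the block and the preceding letter. They also show whether a spacer is due, and whether one was inserted at the last boundary between records. The block $B$ places back lies within the lags from $WB-W$ to $WB+W$. Consequently, every bit other than a spacer is a fixed function of $O(W)$ earlier bits, at lags at most $WB+W$. Its circuit has size depending only on $q$, and does not depend on $U$ or $U'$.

*Proof of Theorem 1c).* Choose $q$ with $W/q<\lambda$, and put $B=\lceil\ell/q\rceil$. For large $\ell$ we have $WB+W\le n$ and $WB\le2^B$. If $n^2\le m<2^\ell$, write

$$m=WB(U+1)+U',\qquad 0\le U'<WB.$$

Then $U'\le U<2^{qB}$. Insert the spacer 0 after the records with $u'>0$. The sequence has period $m$. This is its least period, since a shift preserving the sequence preserves blocks and records, and the values of $u$ in one period are distinct.

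For smaller $m$, apply the same construction with $\ell$ replaced by the number of digits of $m$. Only finitely many $m$ are then left, and each of them has a fixed ring on at most that number of cells [1, 2]. ∎

*Proof of Theorem 3.* We may assume that $n$ is large. Choose $q$ with $W/q\le2+\varepsilon/2$. Put $B=\lceil(\log n)/q\rceil$ and $a=WB+1$. Now let $N$ be the largest integer not exceeding $n-a-W$ which is coprime to $a$. By Iwaniec's theorem, $N=n-a-o(\log n)$.

Let $y_t$ be the sequence above with $U=N-1$ and $U'=0$, and with a spacer after every record. Place the spacers at the times $aj$, where $j\equiv0\pmod N$ corresponds to a record with $u=0$. Our register is

$$z_t=z_{t-N}+y_t .$$

The earlier values $y_{t-i}=z_{t-i}+z_{t-i-N}$ with $i\le a+W$ are available in its $n$ cells. The initial state can give them any prescribed values.

It remains to choose the spacers. Put $\zeta_j=z_{aj}$. Iterating the recurrence $a$ times gives, for all large $j$,

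$$\zeta_j=\zeta_{j-N}+y_{aj}+g_j,\qquad g_j=\sum_{i=1}^{a-1}y_{aj-iN}. \tag{8}$$

Since $a$ and $N$ are coprime, no term of $g_j$ is a spacer. Thus $g_j$ is fixed in advance and depends only on $j\bmod N$. Set

$$y_{aj}=\begin{cases}1+g_0,&j\equiv0\pmod N,\\ \zeta_{j-1},&j\equiv1\pmod N,\\ y_{a(j-1)}\,(1+\zeta_{j-1})&\text{otherwise.}\end{cases}$$

The flags distinguish the three cases, so the feedback is still of bounded size.

Arrange the $\zeta_j$ in rows of length $N$. By (8), the first entry alternates from row to row. In a row beginning with 0, the other spacers vanish, and the other entries change only by $g_j$.

In the next row the $g_j$ cancel, and the spacers are exactly the carries in the addition of one. Thus the last $N-1$ entries, read lowest digit first, increase by one modulo $2^{N-1}$ every two rows. The rows have least period $2^N$.

Every eventual period of $z$ preserves the records, and so is a multiple of $aN$. The cycle reached by the register therefore has length at least

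$$aN2^N\ge2^n\,n^{-1-\varepsilon/2-o(1)}\ge 2^n/n^{1+\varepsilon}. \qquad ∎$$

**Earlier work.** The existence of rings of every length, which goes back to Radchenko, has been proved several times; the history is given in [4]. The constructions of [4–6] generate such rings by efficient algorithms, but do not give feedback circuits of sublinear size. Very simple registers of period $2^n-1$ are known for particular $n$, from tables of sparse primitive polynomials and from exhaustive computation. The general construction of nonlinear registers with guaranteed long period is named as an open problem in [7].

Several of our devices are borrowed. A single switch is the classical joining or splitting of cycles [2], and such pairs of states are located by means of the equation $\alpha^t+\alpha^{t'}=1$ in [8]. A small counter which steps through a reversible program on the remaining digits is used in [9], in a model where any digit may be rewritten. The commutator argument in Lemma 3 is Barrington's [10]. The register in Theorem 3 is a variant of the cascade connection [11]. Counters with bounded control are constructed in [12] for tapes and double-ended queues, which can move in both directions. Our main addition is the triple, which lets a one-way register run a program with exact control of the time.

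Theorem 1 does not identify the simplest circuit for each individual coefficient. Theorem 3 does not decide whether bounded feedback can give period $2^n-1$ for infinitely many $n$.

## APPENDIX

**1°. Proof of Lemma 2.** Put $I_k=\{t+M(kH+i):0\le i<H\}$. We seek the three pairs $(t_j,t_j')$ in $I_0\times I_1$, $I_2\times I_4$ and $I_5\times I_6$ respectively. For such pairs $|D_1+D_3-D_2|<3MH<T$, so it suffices to solve the equation modulo $T$.

For $D\in\mathbb Z_T$, let $f_j(D)$ count the pairs $(u,u')$ in the $j$th product with $u'-u\equiv D$ and $\alpha^u+\alpha^{u'}=1$. Let $g_j(D)$ be $1/T$ times the number of all pairs in that product with $u'-u\equiv D$. Both functions take values in $[0,1]$ and have sum at most $H$. Their Euclidean norms are therefore at most $\sqrt H$.

Let $\omega=e^{2\pi i/T}$, and let $\Delta(u,u')$ be the indicator of the equation $\alpha^u+\alpha^{u'}=1$, minus $1/T$. The sum

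$$\sum_{u,u'\in\mathbb Z_T}\Delta(u,u')\,\omega^{au+bu'}$$

equals $-1$ for $a=b=0$. Otherwise it is a Jacobi sum over $GF(2^s)\setminus\{0,1\}$, and has modulus at most $2^{s/2}$ [15, Ch. 5].

By the usual estimate for geometric sums, the indicator of $I_k$ is a combination of the characters $\omega^{au}$ whose coefficients have total modulus at most $1+\ln T$. Hence the transforms $\hat f(k)=\sum_Df(D)\omega^{kD}$ satisfy

$$|\hat f_j(k)-\hat g_j(k)|\le E=2^{s/2}(1+\ln T)^2 .$$

The number of solutions is

$$\sum_{D_1,D_3}f_1(D_1)f_2(D_1+D_3)f_3(D_3)=\frac1T\sum_k\hat f_1(k)\,\overline{\hat f_2(k)}\,\hat f_3(k).$$

Replace the $f_j$ by the $g_j$ one at a time. By the Cauchy–Schwarz inequality and Parseval's identity, each replacement changes this sum by at most $EH$.

The final sum is $T^{-3}$ times the number of pairs of triples from $\{0,\dots,H-1\}$ with equal sums. By Cauchy–Schwarz it is at least $H^5/(3T^3)$. Since $H^4\ge T^{3.6}$, this exceeds $3EH$ for large $T$. A solution therefore exists. ∎

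**2°. Proof of Lemma 3.** Call a flip *short* if it has at most two conditions. Three elementary operations exchange neighboring digits. A short flip is thus an explicit product of $O(N)$ elementary operations: bring its digits together, apply it, and move them back.

Let $\pi$ be an even permutation of the eight values of three chosen digits. Let $\mathcal C$ be a set of conditions on other digits. Denote by $\pi_{\mathcal C}$ the map which applies $\pi$ when $\mathcal C$ holds.

If $|\mathcal C|\le1$, this is an even permutation of the values of four digits. Every such permutation is a product of short flips on those digits [16], and the length of the product is bounded.

In general, write $\pi=[\pi',\pi'']$ with $\pi',\pi''$ even. This is possible because every element of the alternating group $A_8$ is a commutator [17]. Halving the range of positions splits $\mathcal C$ into $\mathcal C'$ and $\mathcal C''$, and

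$$\pi_{\mathcal C}=[\pi'_{\mathcal C'},\ \pi''_{\mathcal C''}].$$

Recursion to depth $\lceil\log N\rceil$ gives $O(N^2)$ short flips. The list is explicit, since the base-4 digits of an index trace the path through the recursion.

Every flip which is not full has the form $\pi_{\mathcal C}$. It suffices to include its target and an ignored position among the three digits.

Let $\tau$ complement $x_0$ when all other digits are 1. Every full flip is conjugate to $\tau$ by complementations and one exchange of digits. We have thus reached an explicit list of $O(FN^2)$ short flips and a bounded number of copies of $\tau$. The number of these copies is even, because the product is even.

Pair consecutive copies of $\tau$. Within each pair, replace every intervening short flip $g$ by $\tau g\tau$, and delete the two copies. This does not change the product. Now

$$\tau g\tau=(\tau\cdot g\tau g)\,g .$$

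The factor in parentheses is a product of two transpositions. It moves only words having ones everywhere outside position 0 and the target of $g$. It therefore has the form $\pi_{\mathcal C}$, and costs $O(N^2)$ short flips.

In every replacement, an address is passed on to all the new entries. We obtain $O(FN^4)$ short flips, and hence $O(FN^5)$ elementary operations. ∎

**3°. Proof of Lemma 4.** A *signed rotation* is a cyclic shift of the digits followed by complementation of some of them. A shift is a product of two reflections. So a signed rotation is a product of $O(N)$ short flips, and is even. This applies to $R_1$, $R_2$ and the powers of $A$. Their lists are explicit by (3) and the formula

$$A^jx=\rho^{jd}x+\sum_{i<j}e_{id}.$$

Being an even permutation of $2^N$ words, $A$ has an even number of cycles. The permutation $A_*$ has one cycle for each of these except the one contained in $Z$. In addition it fixes the $2^{N-1}$ words of $Z$. It therefore has an odd number of cycles, and is odd.

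To construct its list, we first show how to exchange two subcubes. Let $G$ be a signed rotation and $U$ a subcube. Suppose that $x_i=a$ on $U$ and $x_i=a+1$ on $GU$. We claim that the exchange $y\leftrightarrow Gy$, $y\in U$, is an explicit product of $O(N)$ short flips and one further flip, which is full only if $U$ is a single word.

Let $G$ move position $i$ to $i'$. Its shift is the reflection $k\mapsto2i-k$ followed by $k\mapsto i+i'-k$. Omit the exchange of $i$ and $i'$ from the second reflection. The resulting permutation of positions fixes $i$, and differs from the shift only on digits that are constant on $U$. After suitable complementations it gives a map $G'$ of the digits other than $x_i$ which agrees, for words of $U$, with $G$ on those digits.

Let $V$ apply $G'$ when $x_i=a+1$. This takes $O(N)$ short flips. Let $\tau_U$ complement $x_i$ when the other conditions defining $U$ hold. Then $V\tau_UV^{-1}$ is the required exchange.

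Now put $U_j=\{y\notin Z:\ Ay,\dots,A^jy\in Z\}$.

- For $\theta=1$, this is the subcube $\xi_0=1$, $\xi_1=\dots=\xi_j=0$, where $1\le j\le N-1$.
- For $\theta=0$, it is the pair of subcubes $\xi_0=\xi_1\ne\xi_2\ne\dots\ne\xi_{j+1}$, where $1\le j\le N-2$.

For larger $j$ the set is empty. Each of these subcubes is separated from its image under $A^j$ by $\xi_0$ or $\xi_1$. Only for the last $j$ is it a single word.

Let $S_j$ exchange $y$ and $A^jy$ for all $y\in U_j$. Let $S$ be the result of applying $S_1,S_2,\dots$ in this order. For each $y\notin Z$, the permutation $S$ acts as the cycle

$$y\to Ay\to\dots\to A^{h(y)-1}y\to y .$$

Hence $AS^{-1}$ sends $y$ to $A^{h(y)}y$ and fixes the other words of this cycle. So $AS^{-1}=A_*$, except on the orbit contained in $Z$ when $\theta=0$. One more exchange of two words corrects that exception. The resulting list is admissible and has $O(N^2)$ flips. ∎

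## LITERATURE CITED

[1] A. N. Radchenko and V. I. Filippov, "Shift registers with logical feedback and their use as counting and coding devices," Automation and Remote Control 20, 11 (1959), pp. 1467–1473.

[2] S. W. Golomb, Shift Register Sequences, Holden-Day (1967), Chapters VI and VII.

[3] P. R. Bryant, F. G. Heath and R. D. Killick, "Counting with feedback shift registers by means of a jump technique," IRE Trans. Electronic Computers EC-11 (1962).

[4] A. Nellore and R. Ward, "Arbitrary-length analogs to de Bruijn sequences," arXiv:2108.07759.

[5] T. Etzion, "An algorithm for generating shift-register cycles," Theoretical Computer Science 44 (1986).

[6] B. Cameron, A. Gündoğan and J. Sawada, "Cut-down de Bruijn sequences," arXiv:2205.02815.

[7] E. Dubrova, "A list of maximum period NLFSRs," Cryptology ePrint Archive, 2012/166.

[8] J. Szmidt, "Nonlinear feedback shift registers and Zech logarithms," arXiv:1710.09556.

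[9] D. Chakraborty, D. Das, M. Koucký and N. Saurabh, "Space-optimal quasi-Gray codes with logarithmic read complexity," Proc. European Symposium on Algorithms (2018).

[10] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," J. Computer and System Sciences 38 (1989).

[11] D. H. Green and K. R. Dimond, "Nonlinear product-feedback shift registers," Proc. IEE 117 (1970).

[12] A. Amarilli, C. David, N. Francis, V. Marsault, M. Monet and Y. Strozecki, "Gray codes with constant delay and constant auxiliary space," arXiv:2602.11791.

[13] H. Iwaniec, "On the problem of Jacobsthal," Demonstratio Mathematica 11 (1978).

[14] O. B. Lupanov, "On a method of circuit synthesis," [in Russian] Izv. VUZov, Radiofizika 1, 1 (1958).

[15] R. Lidl and H. Niederreiter, Finite Fields, 2nd ed., Cambridge University Press (1997).

[16] V. V. Shende, A. K. Prasad, I. L. Markov and J. P. Hayes, "Synthesis of reversible logic circuits," IEEE Trans. Computer-Aided Design 22 (2003).

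[17] O. Ore, "Some remarks on commutators," Proc. Amer. Math. Soc. 2 (1951).
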